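\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{LEM}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{One time-dependent distribution identifies\\ a generic Markovian fluid queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the distribution of the level at one time $\theta$ reveals about a Markovian fluid model with $m$ hidden phases and nonzero rates, among all such models with at most $m$ phases. For rates of both signs and a generic generator, the distribution function of the queue started empty, known on any interval of attainable levels, determines the law of the whole process. If the rates are distinct, it determines every parameter. One initial condition has to be excluded. The unrestricted random walk behaves differently. For distinct rates and a generic generator, its distribution at time $\theta$ determines its distribution at every other time and leaves at most $2^{(m-1)^2}$ candidate models. On an open set of stationary models, it leaves at least $2^{(m-1)(m-2)/2}$. We also show that the queue at $m^2+1$ successive Erlang horizons generically identifies the model.
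\end{abstract}

\begin{description}
\item[Keywords:] Markov modulated fluid, Transient distribution, Identifiability, Erlangization, Spectral curve
\end{description}

\section{Introduction}

Most of the theory of Markovian fluid models leads from the parameters to the distributions. The stationary distribution is obtained in Anick \textit{et al.}~\cite{ams}, Rogers~\cite{rogers} and Asmussen~\cite{asm}. Distributions at a finite time have been approached through Laplace transforms, as in Ahn and Ramaswami~\cite{ar} and Deniskin and Poloni~\cite{dp}, and through random horizons, as in Asmussen \textit{et al.}~\cite{aau} and Akar \textit{et al.}~\cite{akar}. This paper goes from the distributions back to the parameters.

The model describes a buffer whose net input rate is set by a Markov chain $\{\varphi(t)\}$ on $\cS=\{1,\dots,m\}$, the \textit{phase process}. The rate in phase $i$ is $c_i\neq0$. The \textit{random walk}, its \textit{maximum} and the \textit{fluid queue} are
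\[
X(t)=\int_0^t c_{\varphi(u)}\dd u,\qquad M(t)=\max_{0\le u\le t}X(u),\qquad Z(t)=X(t)-\min_{0\le u\le t}X(u).
\]

Dendievel and Latouche~\cite{dl} approximate the distributions of $X(\theta)$, $M(\theta)$ and $Z(\theta)$ by substituting an Erlang variable for $\theta$. Before such distributions are fitted to observed levels or to prices, one needs to know whether they determine the model. There are $m^2+m-1$ parameters, and the stationary distribution of the level, which is described by at most $2m$ numbers, cannot recover them. With a L\'evy input the situation is simple: the law of $X(\theta)$ determines the process, and hence the queue. We find that with a Markovian input the implication generically runs the other way. The laws of $X(t)$, even for all $t$, need not determine the queue, whereas the queue at one time determines the input.

Our main result is Theorem~\ref{main}, completed by Proposition~\ref{generic}. Fix rates of both signs, possibly repeated, and fix the distribution of the initial phase. We exclude one case, in which there is a single decreasing phase and the process surely starts there. For all generators outside an algebraic hypersurface, every $\theta>0$ and every interval $\cI\subset(0,\theta\max c_i)$, the values
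\[
\PP[Z(\theta)\le x],\qquad x\in\cI,
\]
determine the law of the process $X$ among all models with at most $m$ phases. The competing models need not be generic, and their rates and initial distribution are unknown. If the rates are distinct, then the rates, the generator and the initial distribution are all determined, up to the numbering of the phases. The same holds for $M(\theta)$ if every initial phase has positive probability.

For the random walk with distinct rates and a generic generator, we show that the law of $X(\theta)$ determines the law of $X(t)$ for each $t$, and that at most $2^{(m-1)^2}$ models of order $m$ share these laws. We call such models \textit{twins}. Time reversal provides one twin of a stationary model. On an open set of stationary models we construct $2^{(m-1)(m-2)/2}$ of them, so that the exponent in the upper bound has the right order.

Identifiability for hidden Markov chains is usually studied given the law of the whole observed process, as in Ryd\'en~\cite{ryden} and Ram\'irez-Cobo \textit{et al.}~\cite{rlw}. The work closest to ours is Pemmasani~\cite{pem}, who uses principal minors to describe the chains that share the law of the full vector of occupation times at one time. Our $X(\theta)$ is a single linear combination of that vector, and $M(\theta)$ and $Z(\theta)$ are not functions of it. For independent increments, Kwa\'snicki~\cite{kwa} proves that a random walk which can move upwards is determined by its distributions on the positive half-line at all times, and Ravner \textit{et al.}~\cite{rbm} estimate a L\'evy input from samples of the queue.

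We borrow two ideas. The description of matrix pencils by divisors on a plane curve, and the rank-one transformations between pencils, come from the theory of determinantal representations; see Vinnikov~\cite{vin89,vin90}. The proof of Theorem~\ref{main} adapts Kalman's uniqueness argument for minimal realizations, for which we refer to Kailath~\cite{kai}.

Section~\ref{models} fixes the notation and recalls the transforms. In Section~\ref{method} we pass from one time to all times by analytic continuation. The random walk is treated in Section~\ref{walk}. The queue and the maximum, together with Erlang horizons, are treated in Section~\ref{queue}. Section~\ref{illus} gives an example which can be checked by hand.

\section{Fluid models}\label{models}

A \textit{model} of order $m$ is a triple $(\alpha,A,C)$. The row vector $\alpha$ is the distribution of $\varphi(0)$, the generator $A$ need not be irreducible, and $C=\diag(c_1,\dots,c_m)$ is nonsingular. The model is \textit{stationary} if $A$ is irreducible and $\alpha$ is its stationary vector $\pi$. We write $\cS_+$ and $\cS_-$ for the sets of phases with positive and negative rates, $m_+$ and $m_-$ for their sizes, and $\cS_c$ for the set of phases with rate $c$. The subscripts $+$, $-$ and $c$ indicate the corresponding subvectors and blocks. A prime always refers to a second model, never to a derivative. Intervals are open and nonempty.

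Two models of the same order are \textit{similar} if, for a suitable numbering of the phases, $C'=C$ and there is a nonsingular matrix $T$ such that
\[
TC=CT,\qquad TA'=AT,\qquad \alpha'=\alpha T,\qquad T\one=\one .
\]
The processes $X$ and $X'$ then have the same law, because the joint characteristic function of successive increments is $\alpha\prod_k\exp(t_k(A+\ii u_kC))\one$. If the rates are distinct, then $T=I$ and similar models are equal.

A property holds for \textit{generic} $A$ if it holds outside the zero set of a nonzero polynomial in the off-diagonal entries of $A$. Such a zero set is closed and has Lebesgue measure zero. Our polynomials never depend on $\theta$ or on $\cI$.

Define
\[
K(s,z)=sI-A-zC,\qquad P(s,z)=\det K(s,z),\qquad N(s,z)=\alpha\adj K(s,z)\one .
\]
The polynomials $P$ and $N$ are monic in $s$, of total degrees $m$ and $m-1$. The leading form of $P$ is $\prod_i(s-c_iz)$, so that $P$ determines the rates. For large $s$,
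\begin{equation}\label{double}
\int_0^\infty e^{-st}\,\mathbb{E}[e^{zX(t)}]\dd t=\alpha K(s,z)^{-1}\one=N(s,z)/P(s,z).
\end{equation}

Let $Y$ stand for $X$, $M$ or $Z$. In order to treat the three together, we set
\[
(a,Q,b)=\begin{cases}(\alpha,A,\one)&\text{if $Y=X$ or $Y=M$,}\\ (\one^\top,A^\top,\alpha^\top)&\text{if $Y=Z$,}\end{cases}
\qquad B(s)=C^{-1}(sI-Q).
\]
In every case, the eigenvalues of $B(s)$ are the roots of $P(s,\cdot)$, and
\begin{equation}\label{mass}
a(sI-Q)^{-1}b=1/s .
\end{equation}
For $s>0$, there are $m_+$ eigenvalues in the open right half-plane and $m_-$ in the open left half-plane. Let $\mathcal{V}(s)$ be the invariant subspace of the first group. The map $\xi\mapsto\xi_+$ is a bijection from $\mathcal{V}(s)$ onto $\CC^{m_+}$. This is the Wiener--Hopf factorization~\cite{rogers}: in terms of the discounted first return matrices $\Psi$ and $\hat\Psi$, the space $\mathcal{V}(s)$ is the range of $\left[\begin{smallmatrix}I\\ \hat\Psi\end{smallmatrix}\right]$ if $Q=A$, and of $C^{-1}\left[\begin{smallmatrix}I\\ -\Psi^\top\end{smallmatrix}\right]$ if $Q=A^\top$. The next lemma is also classical.

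\begin{LEM}\label{transform}
For $x>0$ and $s>0$,
\[
R(x,s):=\int_0^\infty e^{-st}\,\PP[Y(t)>x]\dd t=a\,e^{-xB(s)}\xi(s),
\]
with $\xi(s)\in\mathcal{V}(s)$. If $Y=X$, then $\xi(s)$ is the spectral projection of $\one/s$ on $\mathcal{V}(s)$. If $Y=M$ or $Y=Z$, then it is determined by
\begin{equation}\label{bc}
\xi_+=\big((sI-Q)^{-1}b\big)_+ .
\end{equation}
\end{LEM}

\begin{proof}
Let $u_i(x)$ be the Laplace transform in $t$ of $\PP[Y(t)>x\mid\varphi(0)=i]$ if $Y$ is $X$ or $M$, and of $\PP[Z(t)>x,\varphi(t)=i]$ if $Y=Z$. Then $R=au$. The backward equations in the first case, and the forward equations in the second, read $\mathrm{d}u/\mathrm{d}x=-Bu$ for $x>0$. Since $u$ vanishes at $+\infty$, the vector $\xi=u(0+)$ belongs to $\mathcal{V}(s)$.

For $t>0$ we have $M(t)>0$ if $\varphi(0)\in\cS_+$, and $Z(t)>0$ almost surely if $\varphi(t)\in\cS_+$. This gives (\ref{bc}). For the random walk, $u$ is continuous at $0$, and $u-\one/s$ solves the same equation for $x<0$ and vanishes at $-\infty$. Hence $\one/s-\xi$ belongs to the complementary invariant subspace.
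\end{proof}

\section{Continuation method}\label{method}

\subsection{The spectral curve}

The matrix $B(s)/s$ is holomorphic at $s=\infty$, where it equals $C^{-1}$. For each rate $c$, let $\Pi_{[c]}(s)$ be the spectral projector for its eigenvalues near $1/c$. By analytic perturbation theory (Kato~\cite[Chapter II]{kato}), both $\Pi_{[c]}$ and $(B-(s/c)I)\Pi_{[c]}$ are holomorphic at infinity. Their limits are the blocks $I$ and $-Q_{cc}/c$ on $\cS_c$, bordered by zeros. It follows that $\xi(s)$ is an algebraic function which is holomorphic at infinity and vanishes there. It also follows that the roots $z_1,\dots,z_m$ of $P(s,\cdot)$ may be numbered so that
\begin{equation}\label{roots}
z_j=(s-q_j)/c_j+o(1),
\end{equation}
where the $q_j$, $j\in\cS_c$, are the eigenvalues of $A_{cc}$.

Let $n$ be the number of pairs $i<j$ with $c_i\ne c_j$. By (\ref{roots}), the polynomial $\Delta(s)=\prod_{i<j}(z_i-z_j)^2$ has degree at most $2n$. We say that the model is \textit{simple} if $n\ge1$ and $\Delta$ has $2n$ distinct roots. This property depends on $P$ only.

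\begin{LEM}\label{simple}
\begin{enumerate}[(a)]
\item If the rates are not all equal, then the model is simple for generic $A$.
\item If the model is simple, then each block $A_{cc}$ has distinct eigenvalues, $P$ and $A$ are irreducible, and the affine curve $P=0$ is smooth. The Galois group of $P(s,\cdot)$ over $\CC(s)$ is the full symmetric group on the roots.
\end{enumerate}
\end{LEM}

\begin{proof}
(a) Simplicity is the nonvanishing of a polynomial in $A$, so that one example is enough. Take distinct real numbers $h_i$, with $h_1$ the largest, such that the $n$ crossing points of the lines $s=h_i+c_iz$ have distinct $s$-coordinates and distinct $z$-coordinates. Replace $A$ by
\[
H=\diag(h_1,\dots,h_m)+\varepsilon(\one\one^\top-I).
\]
If the lines $i$ and $j$ cross at $s=s_0$, then the squared difference of the two roots concerned is holomorphic in $(s,\varepsilon)$ near $(s_0,0)$. First-order perturbation of the double eigenvalue shows that its expansion begins with
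\[
(1/c_i-1/c_j)^2(s-s_0)^2+4\varepsilon^2/(c_ic_j).
\]
For small $\varepsilon>0$, each crossing therefore gives two distinct roots of $\Delta$. Let $\mu$ and $u$ be the Perron eigenvalue and eigenvector of $H$. Then
\begin{equation}\label{Azero}
A_0=\diag(u)^{-1}(H-\mu I)\diag(u)
\end{equation}
is a generator, and its polynomial $\Delta$ is a translate of that of $H$.

(b) The first claim follows from (\ref{roots}), since $\Delta$ has degree $2n$. Suppose that $P=P_1P_2$ nontrivially. The product of the differences between the roots of $P_1$ and those of $P_2$ is a polynomial whose square divides $\Delta$. At infinity, every difference stays away from zero and at least one grows linearly. This polynomial is thus not constant, which is a contradiction. Hence $P$ is irreducible, and so is $A$.

A singular point of the curve would give a multiple root of $\Delta$. The monodromy around a simple root of $\Delta$ is a transposition, and a transitive group generated by transpositions is the symmetric group.
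\end{proof}

For a simple model, the $z_j$ are meromorphic at infinity. The corresponding rank-one projectors $\Pi_j$ of $B(s)$ are holomorphic there, and their limits are the spectral projectors of the blocks $Q_{cc}$. We work in the field $\LL=\CC(s,z_1,\dots,z_m)$ of germs at infinity. A permutation $\sigma$ of $\cS$ acts on $\LL$ and maps $\Pi_j$ to $\Pi_{\sigma(j)}$. Lemma~\ref{transform} becomes
\begin{equation}\label{modes}
R(x,s)=\sum_{j\in\cS_+}\rho_j(s)e^{-xz_j(s)},\qquad \rho_j=a\Pi_j\xi .
\end{equation}

\begin{LEM}\label{coeff}
Assume that the model is simple and has rates of both signs. Then no $\rho_j$, $j\in\cS_+$, vanishes identically, and the following holds.
\begin{enumerate}[(a)]
\item If $Y=X$, then $\rho_j=-N(s,z_j)/\big(z_j\,\partial_zP(s,z_j)\big)$.
\item Let $Y=M$ or $Y=Z$. For every $J\subset\cS$ of size $m_+$, exactly one vector $\xi^J$ in the range of $\sum_{j\in J}\Pi_j$ satisfies (\ref{bc}). The elements $\rho^J_j=a\Pi_j\xi^J$ of $\LL$, for $j\in J$, are nonzero, and $\sigma(\rho_j^J)=\rho_{\sigma(j)}^{\sigma(J)}$.
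\end{enumerate}
\end{LEM}

\begin{proof}
(a) The projector $\Pi_j$ is the residue at $z_j$ of $(zI-B)^{-1}=-K^{-1}C$. From $K\one=s\one-zC\one$ we get $\alpha K^{-1}C\one=(sN/P-1)/z$, and the formula follows. Its right-hand side is nonzero because $P$ is irreducible and $N$ has a smaller degree.

(b) Existence and uniqueness hold for $J=\cS_+$, and the Galois group carries them to every $J$, together with the stated rule. The group is transitive on the pairs $(j,J)$ with $j\in J$. If one $\rho^J_j$ were zero, they would all be zero, and so would $R$. This is impossible since $A$ is irreducible and some rate is positive.
\end{proof}

Only the set $J=\cS_+$ has a probabilistic meaning. The other sets are reached by analytic continuation, and they carry the information which we use in Section~\ref{queue}.

\subsection{From one time to all times}

\begin{LEM}\label{inversion}
Take any model, a time $\theta>0$, and an interval $\cI\subset(0,\infty)$ which contains none of the points $\theta c_i$. There is a function $G$, holomorphic for large $|z|$, such that
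\[
\PP[Y(\theta)>x]=\frac1{2\pi\ii}\oint e^{-xz}G(z)\dd z\qquad\text{for }x\in\cI,
\]
the integral being over a large circle. In a slit neighbourhood of infinity,
\[
G(z)=\sum_\lambda g_\lambda(z)e^{\theta\lambda(z)},
\]
where the $g_\lambda$ are algebraic and $\lambda$ runs through the distinct branches $s=\lambda(z)$ of $P=0$ with $\lim\lambda(z)/z>x/\theta$. For a simple model, these branches are inverse functions $\lambda_j$ of the $z_j$, and $g_{\lambda_j}=\rho_j(\lambda_j)\,\mathrm{d}\lambda_j/\mathrm{d}z$.
\end{LEM}

\begin{proof}
For large $s$, the transform $R$ is the sum over the positive rates $c$ of $ae^{-xB}\Pi_{[c]}\xi=e^{-sx/c}f_c(x,s)$. The function $f_c$ is holomorphic in $s$ for $|s|\ge r$, with $r$ independent of $x$, and it vanishes at infinity. It is therefore the Laplace transform of $t\mapsto(2\pi\ii)^{-1}\oint e^{st}f_c\dd s$. Consequently,
\begin{equation}\label{inv}
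\PP[Y(t)>x]=\sum_{c>x/t}\frac1{2\pi\ii}\oint_{|s|=r}e^{st}\,a\,e^{-xB(s)}\Pi_{[c]}(s)\xi(s)\dd s
\end{equation}
for almost all $(x,t)$. The right-hand side is continuous off the lines $x=ct$. The paths of $Y$ are Lipschitz with constant $\max|c_i|$, so that the left-hand side at any point lies between its values at arbitrarily close points where (\ref{inv}) holds. Thus (\ref{inv}) holds everywhere off these lines.

Put $t=\theta$, and write $e^{-xB}\Pi_{[c]}$ as the Cauchy integral of $e^{-xz}(zI-B)^{-1}$ over $z=us$, $|u-1/c|=\delta$, with $\delta$ small and $r$ large. For fixed $u$ we take $z$ as the variable in place of $s$, and we deform its contour into a large circle independent of $u$. We then integrate in $u$ first, with $s=z/u$. The term of index $c$ becomes $(2\pi\ii)^{-1}\oint e^{-xz}G_c(z)\dd z$, where
\[
G_c(z)=-\frac1{2\pi\ii}\oint_{|z/s-1/c|=\delta}e^{\theta s}\,a\,(zI-B(s))^{-1}\xi(s)\dd s .
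\]
This function is holomorphic for large $|z|$. Its contour is a circle which surrounds $cz$ and inside which $\xi$ is holomorphic. The enclosed poles are the branches $\lambda(z)\sim cz$, and each residue is $e^{\theta\lambda(z)}$ times an algebraic function, whatever the order of the pole. For a simple model, we compute the residues from $(zI-B)^{-1}=\sum_j\Pi_j/(z-z_j)$.
\end{proof}

We also need a fact which goes back to Liouville: if the algebraic functions $\mu_1,\dots,\mu_k$ have nonconstant differences, then $e^{\theta\mu_1},\dots,e^{\theta\mu_k}$ are linearly independent over the algebraic functions. To see this, take a shortest relation, divide by one of its terms and differentiate. The new relation is shorter, so that each remaining term $ge^{\theta\mu}$ must be constant. This is impossible, because $e^{\theta\mu}$ has an essential singularity at a pole of $\mu$.

\begin{Prop}\label{alltimes}
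Let the first model be simple, of order $m$, with rates of both signs. Let $\theta>0$ and let $\cI\subset(0,\theta\max c_i)$ be an interval. Suppose that a second model, of order $m'\le m$, satisfies
\begin{equation}\label{agree}
\PP[Y'(\theta)\le x]=\PP[Y(\theta)\le x]\qquad\text{for all }x\in\cI.
\end{equation}
Then $m'=m$ and $P'=P$. With the phases numbered so that $C'=C$, the two models have the same coefficients $\rho_j$, and for $Y=M$ or $Y=Z$ they have the same coefficients $\rho_j^J$.
\end{Prop}

\begin{proof}
Shrink $\cI$ so that Lemma~\ref{inversion} applies to both models. The integral $\oint e^{-xz}(G-G')\dd z$ is an entire function of $x$ and vanishes on $\cI$. Hence the Laurent series of $G-G'$ has no negative powers, and $G-G'$ extends to an entire function of $z$.

Collect the terms whose exponents differ by a constant, and discard those which cancel. We obtain $G-G'=\sum_kg_ke^{\theta\mu_k}$, where the $g_k$ are nonzero and each $\mu_k(z)/z$ has a positive limit. Choose $j$ with $c_j$ maximal, and $l$ with $c_l<0$. Since $P$ is irreducible, some loop in the $z$-plane continues $\lambda_j$ into $\lambda_l$. We may assume that it avoids the singularities of all the $g_k$ and $\mu_k$. Continuation along this loop leaves the entire function $G-G'$ unchanged. If some $\mu_k-\lambda_j$ were constant, we would obtain a second expansion of $G-G'$ with a nonzero term in $e^{\theta\lambda_l}$. As $\lambda_l/z$ has a negative limit, this contradicts linear independence.

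The term $g_{\lambda_j}e^{\theta\lambda_j}$ of $G$ must therefore have cancelled. It is nonzero by Lemma~\ref{coeff}. No other branch of $P$ equals $\lambda_j+\kappa$ with $\kappa$ constant, for irreducibility would give $P(s+\kappa,z)=P(s,z)$, and so $\kappa=0$. It follows that $P'$ has a branch $\lambda_j+\kappa$, and that $P(s-\kappa,z)$ divides $P'(s,z)$. Hence $m'=m$ and these two polynomials are equal.

Setting $z=0$, we see that $\kappa$ is an eigenvalue of $A'$ and $-\kappa$ is an eigenvalue of $A$. A nonzero eigenvalue of a generator has a negative real part, so that $\kappa=0$ and $P'=P$. The second model is then simple, and the cancellation reads $\rho'_j=\rho_j$. The Galois group carries this identity to all the other coefficients, by Lemma~\ref{coeff}.
\end{proof}

\section{Identification from the random walk}\label{walk}

\subsection{Finiteness}

\begin{Thm}\label{walkone}
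Let the first model be simple, of order $m$. Let $\theta>0$ and let $\cI$ be an interval in $(\theta\min c_i,\theta\max c_i)$. If a model of order at most $m$ satisfies (\ref{agree}) with $Y=X$, then it has order $m$, and $P'=P$ and $N'=N$. In particular, $X'(t)$ and $X(t)$ have the same distribution for every $t\ge0$.
\end{Thm}

\begin{proof}
Adding a constant $\gamma$ to all the rates translates $X(t)$ by $\gamma t$ and replaces $s$ by $s-\gamma z$ in $P$ and $N$. Only finitely many values of $\gamma$ make a rate of either model vanish, or destroy the simplicity of the first. After shrinking $\cI$, we may thus assume that $\min c_i<0$ and $\cI\subset(0,\infty)$.

Proposition~\ref{alltimes} gives $P'=P$. By Lemma~\ref{coeff}(a), the polynomial $N-N'$ vanishes on a branch of the irreducible curve $P=0$. Its degree is less than $m$, and so it is zero. We conclude by (\ref{double}).
\end{proof}

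The \textit{twins} of a model are the models with the same $C$, $P$ and $N$. We count the model among its own twins.

\begin{Thm}\label{upper}
A simple model with $m$ distinct rates has at most $2^{(m-1)^2}$ twins.
\end{Thm}

\begin{proof}
Let $\Gamma$ be the projective closure of the curve $P=0$. It has $m$ distinct points at infinity, and so it is smooth. We homogenize $K$, $P$ and $N$. On $\Gamma$ the matrix $\adj K$ has rank one, since at a point where it vanished all the partial derivatives of $P$ would vanish. Locally, therefore, $\adj K=vw$, where the column $v$ and the row $w$ are holomorphic and nonzero, with $Kv=0$ and $wK=0$. On $\Gamma$ we have
\[
N=(\alpha v)(w\one).
\]
Let $D$ be the divisor of zeros of $\alpha v$. It does not depend on the local choice of $v$.

By B\'ezout's theorem, $N$ has $m(m-1)$ zeros on $\Gamma$, counted with multiplicity. The equation $wK\one=0$ reads $s\,w\one=z\,wC\one$. Thus $w\one$ vanishes at the $m-1$ points, counted with multiplicity, where $z=0$ and $s$ is a nonzero eigenvalue of $A$. There remain $(m-1)^2$ zeros of $N$, which depend on $P$ and $N$ only, and $D$ is a selection among them. It is enough to show that two twins with $D'=D$ are equal.

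For such twins, the ratio $f=\alpha'v'/\alpha v$ is locally holomorphic and nonzero on $\Gamma$. Define
\[
T(z)=\sum_{s:\,P(s,z)=0}\frac{f\,vw'}{\partial_sP}.
\]
The form $\mathrm{d}z/\partial_sP$ is holomorphic on the smooth affine curve, and the trace of a holomorphic form is holomorphic. Hence $T$ is entire. Where the eigenvalues of $A'+zC$ are distinct, the matrices $v'w'/\partial_sP$ are its spectral projectors, so that $Tv'=fv$. There, $T$ is nonsingular, $\alpha T=\alpha'$ and $T(A'+zC)=(A+zC)T$.

As $z\to\infty$, both bases of eigenvectors may be normalized so as to tend to the canonical basis, and $f$ then remains bounded. By Liouville's theorem, $T$ is constant. It commutes with $C$ and is therefore diagonal. Finally, $AT\one=TA'\one=0$ shows that $T$ is scalar, and $\alpha T=\alpha'$ shows that $T=I$.
\end{proof}

\subsection{Construction of twins}

We produce twins by exchanging a zero of $\alpha v$ with a zero of $w\one$. The transformation is of the kind studied in~\cite{vin90}, with the two points chosen so that $\alpha$ and $\one$ are preserved. To follow the zeros, let $d(z)$ be the determinant with rows $\alpha(A+zC)^k$, and $\hat d(z)$ the determinant with columns $(A+zC)^k\one$, for $0\le k<m$.

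\begin{LEM}\label{exchange}
Suppose that
\[
K(s_1,p)v=0,\quad \alpha v=0,\qquad wK(s_2,q)=0,\quad w\one=0,
\]
with $q\ne0$ and $wv\ne0$. Set $\alpha'=\alpha$, $C'=C$ and
\begin{equation}\label{twin}
A'=A+\frac{p-q}{wv}\,(Cvw-vwC).
\end{equation}
Then $A'\one=0$, $P'=P$, $N'=N$, and
\[
d'(z)=\frac{z-q}{z-p}\,d(z),\qquad \hat d'(z)=\frac{z-p}{z-q}\,\hat d(z).
\]
Furthermore, $K'(s_2,q)v=0$ and $wK'(s_1,p)=0$. If $\alpha A=0$ and $p\ne0$, then $\alpha A'=0$.
\end{LEM}

\begin{proof}
Let $\kappa=(p-q)/(wv)$ and $F=\kappa vw$. The two null vector equations give $(p-q)\,wCv=(s_1-s_2)\,wv$, so that $\kappa\,wCv=s_1-s_2$. Hence $F^2=(p-q)F$ and $FCF=(s_1-s_2)F$. For $K=K(s,z)$ we also have
\[
KF=(s-s_1)F-(z-p)CF,\qquad FK=(s-s_2)F-(z-q)FC .
\]
With $K'=K-CF+FC$ and $T=I+F/(z-p)$, these four identities give $KT=TK'$. Since $\alpha T=\alpha$ and $T\one=\one$, we find that $P'=P$, $N'=N$, $d'=d\det T$ and $\hat d'=\hat d/\det T$, where $\det T=(z-q)/(z-p)$.

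The equations $K'(s_2,q)v=0$ and $wK'(s_1,p)=0$ follow by substitution. From $wK(s_2,q)\one=0$ we get $wC\one=0$, and so $A'\one=0$. If $\alpha A=0$ and $p\neq0$, we get $\alpha Cv=0$ in the same way, and so $\alpha A'=0$.
\end{proof}

In general, $A'$ may be complex or have negative off-diagonal entries. We avoid this by working near a reversible generator, for which the two sets of zeros coincide.

\begin{Thm}\label{lower}
Fix $m\ge3$ distinct rates and let $g=(m-1)(m-2)/2$. There is a nonempty open set of generators $A$ for which the stationary model $(\pi,A,C)$ has at least $2^g$ stationary twins.
\end{Thm}

\begin{proof}
\noindent\textbf{Step 1.} The generator $A_0$ in (\ref{Azero}) has positive off-diagonal entries and is reversible, with $\pi_i$ proportional to $u_i^2$. Its polynomial $d$ is proportional to the determinant $d_H$ with rows $u^\top(H+zC)^k$, where we take $u_1=1$. Let $\ell_j=h_j+c_jz$. If the $\ell_j$ are distinct, then $H+zC$ has eigenvalues $\ell_j+O(\varepsilon)$ and eigenvectors
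\[
v_j=e_j+\varepsilon\sum_{i\ne j}\frac{e_i}{\ell_j-\ell_i}+O(\varepsilon^2).
\]
The vector $u$ is the value of $v_1$ at $z=0$. Thus $u^\top v_1=1+O(\varepsilon)$, and for $j\ge2$,
\[
u^\top v_j=\frac{\varepsilon z(c_1-c_j)}{(h_1-h_j)(\ell_1-\ell_j)}+O(\varepsilon^2).
\]
Now $d_H\det[v_1,\dots,v_m]$ is the product of the $u^\top v_j$ and of the Vandermonde determinant of the eigenvalues. As $\varepsilon\to0$, the polynomial $\varepsilon^{1-m}d_H$ therefore tends to a nonzero multiple of
\[
z^{m-1}\prod_{2\le i<j}(\ell_j-\ell_i).
\]
We fix $\varepsilon$ so small that the real polynomial $d$ has $g$ simple, real and nonzero roots.

\smallskip\noindent\textbf{Step 2.} For $A$ near $A_0$ and $\alpha=\pi$, these roots persist as real analytic functions $p_1(A),\dots,p_g(A)$. Let $A^*=\diag(\pi)^{-1}A^\top\diag(\pi)$ be the reversed generator. The polynomial $\hat d$ of $A$ is proportional to the polynomial $d$ of $A^*$, and so it has the simple roots $q_k(A)=p_k(A^*)$.

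At $z=p_k$, the matrix which defines $d$ has a one-dimensional kernel, and this kernel is invariant under $A+zC$. It is spanned by a real eigenvector $v$ with $\pi v=0$, which depends analytically on $A$. Likewise, $q_k$ gives a left eigenvector $w$ with $w\one=0$. At $A_0$ we may take $w=v^\top\diag(\pi)$, so that $wv>0$.

Formula (\ref{twin}) thus defines near $A_0$ a real analytic map $\tau_k:A\mapsto A'$, with $\tau_k(A_0)=A_0$. By Lemma~\ref{exchange}, it is an involution which preserves $\pi$, $P$ and $N$. It exchanges $p_k$ with $q_k$ and leaves the other roots in place. For each subset of $\{1,\dots,g\}$, compose the corresponding maps $\tau_k$ in increasing order. If $A$ is close enough to $A_0$, the $2^g$ results are generators. They are distinct as soon as $p_k(A)\ne q_k(A)$ for all $k$.

\smallskip\noindent\textbf{Step 3.} By analyticity, it remains to show that no $p_k-q_k$ vanishes identically. We use the inner product weighted by the stationary vector of $A_0$. If $S$ is skew-adjoint and $S\one=0$, then $A_0+tS$ has the same stationary vector and its reversal is $A_0-tS$. If $p_k=q_k$ identically, then $p_k(A_0+tS)$ is even in $t$, and its derivative at $t=0$ vanishes for every such $S$.

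Differentiate $K(s_1,p_k)v=0$ and $\pi v=0$ at $t=0$. With $K=K(s_1,p_k)$, which is self-adjoint there, we get
\[
(\dot s_1I-S)v+K\dot v=0,\qquad \dot v\perp\one .
\]
The inner product with $v$ gives $\dot s_1=0$, so that $Sv\in K(\one^\perp)$. As $S$ varies, $Sv$ fills the space $\{\one,v\}^\perp$, of dimension $m-2$. Since $v\perp\one$ and $Kv=0$, the space $K(\one^\perp)$ has dimension at most $m-2$, and the two are equal. Hence $K$ leaves $\one^\perp$ invariant, and $K\one=s_1\one-p_kC\one$ is a multiple of $\one$. This is false, because $p_k\ne0$ and the rates are distinct.
\end{proof}

\begin{Rem}
{\bf Link with regime-switching volatility}

Take positive rates, and let $c_{\varphi(t)}$ be the squared volatility of an asset under the pricing measure. Assume that the interest rate is constant and that the driving Brownian motion is independent of $\varphi$. European option prices at maturity $t$ then depend on the chain only through the law of the integrated variance $X(t)$. Twins give the same prices for all strikes and all maturities.
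\end{Rem}

\section{Identification from the fluid queue}\label{queue}

\subsection{Regular models}

From now on the rates have both signs, and $Y$ is $M$ or $Z$. The minimum of the random walk is covered by changing $C$ into $-C$. Let $\cE=\{e\in\CC^m:e_+=0\}$, and let $\mathcal{O}(s)$ be the matrix with rows $aB(s)^k$, $0\le k<m$. We say that the model is \textit{regular for $Y$} if it is simple and satisfies the following conditions.
\begin{enumerate}[(R1)]
\item For each rate $c$, no eigenvector $v$ of $Q_{cc}$ has $a_cv=0$. For each rate $c>0$, no left eigenvector $w$ of $Q_{cc}$ has $wQ_{c-}=0$.
\item For each $s\in\CC$, one has $\ker\mathcal{O}(s)\cap\cE=\{0\}$.
\item For each $(s,z)\in\CC^2$, the only row vector $w$ with $w(sI-Q-zC)=0$, $w_-=0$ and $wb=0$ is $w=0$.
\end{enumerate}

\begin{Prop}\label{generic}
Fix a matrix $C$ with rates of both signs.
\begin{enumerate}[(a)]
\item If $m_-\ge2$, then for generic $A$ the model is regular for $Z$, simultaneously for all $\alpha$.
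\item If $m_-=1$, and $\alpha$ is fixed with $\alpha_+\ne0$, then for generic $A$ the model is regular for $Z$.
\item If $\alpha$ is fixed with positive entries, then for generic $A$ the model is regular for $M$.
\item For generic $A$, the stationary model is regular for both $Z$ and $M$.
\end{enumerate}
\end{Prop}

\begin{proof}
We begin with (a), (b) and (c), in which $a$ has no zero entry. Simplicity is generic by Lemma~\ref{simple}. Condition (R1) says that certain Krylov matrices have full rank. It holds if each $A_{cc}$ is diagonal with distinct entries and all entries outside these blocks are positive, and so it is generic.

The kernel of $\mathcal{O}(s)$ is invariant under $B(s)$ and is annihilated by $a$. If (R2) fails, this kernel either contains an invariant plane or is an invariant line in $\cE$. If (R3) fails, $w$ spans a line. In terms of $A$, each failure gives a subspace $U$ of dimension $r\in\{1,2\}$ and a number $s$, of one of two types:
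\begin{itemize}
\item $U$ consists of columns, $\one\notin U$ and $(sI-A)U\subset CU$;
\item $U$ consists of rows, $U\one=0$ and $U(sI-A)\subset UC$.
\end{itemize}
Moreover, $U$ lies in a fixed space $W$, which up to transposition is $\ker a$, or $\cE\cap\ker a$, or $\{w:w_-=0,\ wb=0\}$. In case (a) we enlarge the last space to $\{w:w_-=0\}$, so that nothing depends on $\alpha$. By our assumptions, $W$ has codimension $1$ if $r=2$, and at least $2$ if $r=1$. Hence $U$ ranges over a Grassmannian of dimension at most $r(m-r)-2$.

We count the linear conditions that a fixed $U$ imposes on a complex matrix $A$ with $A\one=0$. For the first type, the restriction of $A$ to $U$ is an arbitrary map into $\CC^m$, and it has to lie in $\CC I+\Hom(U,CU)$. This makes at least $r(m-r)-1$ conditions. For the second type, the restriction is an arbitrary map into the space $W_0$ of rows with zero sum, and it has to lie in $\CC I+\Hom(U,UC\cap W_0)$. If $UC\one\ne0$, this makes again at least $r(m-1)-r(r-1)-1=r(m-r)-1$ conditions.

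If $UC\one=0$, we may lose $r$ conditions. Provided that $WC\one\ne0$, the subspace $U$ is then confined to a hyperplane of $W$ and loses $r$ parameters. If $WC\one=0$, then $r=1$ and $W$ is supported on phases with a common rate. The vector which spans $U$ is then a left eigenvector of both $C$ and $A$, so that $P$ has a linear factor and the model is not simple.

Outside this last case there are more conditions than parameters. The matrices $A$ concerned form a constructible set of positive codimension, which proves (a), (b) and (c).

For (d), note that (R1) and (R2) for $Z$, and (R3) for $M$, do not involve $\alpha$, and are generic by the above. The triples $(\one^\top,A^\top,\pi^\top)$ and $(\pi,A^*,\one)$ are conjugate by $\diag(\pi)$. Hence each condition for $Z$ and $A$ is equivalent to the same condition for $M$ and $A^*$. The map $A\mapsto A^*$ is a rational involution and preserves genericity, so that the remaining conditions are generic too.
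\end{proof}

\subsection{Distribution at time $\theta$}

\begin{Thm}\label{main}
Let $Y$ be $Z$ or $M$, and let $(\alpha,A,C)$ be a model of order $m$, with rates of both signs, which is regular for $Y$. Let $\theta>0$ and let $\cI\subset(0,\theta\max c_i)$ be an interval. Every model of order at most $m$ such that
\[
\PP[Y'(\theta)\le x]=\PP[Y(\theta)\le x]\qquad\text{for all }x\in\cI
\]
is similar to $(\alpha,A,C)$. In particular, the processes $X'$ and $X$ have the same law. If the $c_i$ are distinct, the two models are equal up to the numbering of the phases.
\end{Thm}

\begin{proof}
By Proposition~\ref{alltimes} we may assume that $C'=C$, that $P'=P$, and that the coefficients $\rho_j^J$ are the same. As they are nonzero, the eigenvectors $v_j$ of $B$ and $v'_j$ of $B'$ may be normalized over $\LL$ by $av_j=a'v'_j=1$. Then
\[
\xi^J=\sum_{j\in J}\rho^J_jv_j\qquad\text{and}\qquad \xi'^J=\sum_{j\in J}\rho_j^Jv'_j .
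\]
Define the nonsingular matrix $T$ over $\LL$ by $Tv'_j=v_j$. It satisfies
\begin{equation}\label{inter}
TB'=BT,\qquad aT=a',\qquad \mathcal{O}T=\mathcal{O}',\qquad T\xi'^J=\xi^J .
\end{equation}
Since $\mathcal{O}[v_1,\dots,v_m]$ is a nonsingular Vandermonde matrix, $T=\mathcal{O}^{-1}\mathcal{O}'$ is a rational function of $s$. We show that it is constant.

\smallskip\noindent\textbf{Step 1.} \textit{$T$ is bounded at infinity.} We have $T=\sum_jv_j\,a'\Pi'_j$. The projectors $\Pi_j$ and $\Pi'_j$ are holomorphic at infinity, and the first part of (R1) ensures that the normalized vectors $v_j$ are bounded there. We write $T=T_0+T_1/s+\cdots$.

\smallskip\noindent\textbf{Step 2.} \textit{$T$ acts on $\cE$ as a constant bijection.} Fix $i\in\cS_+$, and for $l\in\cS_-$ let $J_l$ be obtained from $\cS_+$ by replacing $i$ with $l$. By (\ref{bc}), the $m_-$ vectors $\xi^{J_l}-\xi^{\cS_+}$ belong to $\cE\otimes\LL$. They form a basis of it, because $v_l$ appears in the $l$-th vector and in no other. The same is true in the second model, and by (\ref{inter}) the matrix $T$ maps $\cE\otimes\LL$ onto itself.

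Condition (R2) has the following consequence: if $e(s)$ is a rational vector with values in $\cE$ and $\mathcal{O}(s)e(s)$ is a polynomial, then $e(s)$ is a polynomial. Indeed, the leading coefficient at a pole $s_0$ would belong to $\ker\mathcal{O}(s_0)\cap\cE$. For a constant $e\in\cE$, this applies to $Te$, since $\mathcal{O}Te=\mathcal{O}'e$. By Step 1, $Te$ is constant.

\smallskip\noindent\textbf{Step 3.} \textit{$TC^{-1}b'=C^{-1}b$.} Consider
\[
e(s)=T(sI-Q')^{-1}b'-(sI-Q)^{-1}b .
\]
It takes its values in $\cE$, by (\ref{bc}), the identity $T\xi'=\xi$ and Step 2. By (\ref{mass}), we have $ae(s)=0$. For $k\ge1$,
\[
aB^ke(s)=a'(B')^{k-1}C^{-1}b'-aB^{k-1}C^{-1}b
\]
is a polynomial. Hence $e(s)$ is a polynomial, and it is zero since it vanishes at infinity. The claim is the identity $Be(s)=0$.

\smallskip\noindent\textbf{Step 4.} \textit{$T^{-1}$ has no finite pole.} Let $\mathcal{F}$ be the span of $\cE$ and $C^{-1}b$. For $e\in\mathcal{F}$, the vector $T^{-1}e$ is constant by Steps 2 and 3, and so $T^{-1}B^ke=(B')^kT^{-1}e$ is a polynomial. At each $s_0\in\CC$, the vectors $B(s_0)^ke$, with $k\ge0$ and $e\in\mathcal{F}$, span $\CC^m$. Otherwise, some left eigenvector $y$ of $B(s_0)$ would annihilate $\mathcal{F}$, and $w=yC^{-1}$ would contradict (R3). It follows that $T^{-1}$ is holomorphic at $s_0$.

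\smallskip\noindent\textbf{Step 5.} \textit{$T_0$ is nonsingular.} The two leading terms of $TB'=BT$ give
\[
T_0C=CT_0,\qquad QT_0-T_0Q'=T_1-CT_1C^{-1}.
\]
Thus $T_0$ is block diagonal. Its part $T_{0,-}$ on $\cS_-$ is nonsingular by Step 2. In the second equation, the right-hand side has zero diagonal blocks, and its columns in $\cS_-$ are zero by Step 2. For each rate $c>0$ we obtain
\[
Q_{cc}T_{0,c}=T_{0,c}Q'_{cc},\qquad Q_{c-}T_{0,-}=T_{0,c}Q'_{c-}.
\]
The range of $T_{0,c}$ is invariant under $Q_{cc}$ and contains the columns of $Q_{c-}$. By the second part of (R1), it is the whole space.

\smallskip
Steps 4 and 5 show that $T^{-1}$ is entire and bounded, so that $T$ is constant. We now have $TC=CT$, $TQ'=QT$, $aT=a'$ and $Tb'=b$. The two models are similar through $T$ if $Y=M$, and through $(T^\top)^{-1}$ if $Y=Z$.
\end{proof}

\begin{Cor}\label{cor}
Fix rates of both signs.
\begin{enumerate}[(a)]
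\item Let $m_-\ge2$, and let $A$ be generic with $\pi C\one<0$. For any $\theta>0$, the joint law of the levels at times $0$ and $\theta$ of the queue in steady state determines $(\pi,A,C)$ up to similarity, among stationary models of order at most $m$ with negative drift.
\item If the rates are distinct, the open set in Theorem~\ref{lower} may be chosen so that the $2^g$ twins have pairwise different distributions of $Z(\theta)$, and of $M(\theta)$, at every time $\theta>0$.
\end{enumerate}
\end{Cor}

\begin{proof}
(a) The buffer is empty at time $0$ with positive probability. Conditionally on this event, the queue starts empty with some distribution of the phase. Proposition~\ref{generic}(a) and Theorem~\ref{main} provide a similarity $T$, and $\pi T$ is the stationary vector of $A'$.

(b) The $2^g$ maps in the proof of Theorem~\ref{lower} are local diffeomorphisms. By Proposition~\ref{generic}(d), all their values are regular once a closed null set has been removed, and Theorem~\ref{main} applies.
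\end{proof}

\begin{Rem}\label{exception}
{\bf The excluded initial condition}

Suppose that $\cS_-=\{l\}$ and $\varphi(0)=l$. Let $f(s,z)$ be the row vector of the Laplace transforms in $t$ of $\mathbb{E}[e^{zZ(t)};\varphi(t)=i]$, and let $f_0(s)$ be the transform of $\PP[Z(t)=0]$. The forward equations give $fK=(1+z|c_l|f_0)\alpha$. Let $z_-(s)$ be the root of $P(s,\cdot)$ in the left half-plane. The null vector of $K$ at this root has a nonzero $l$-th entry, so that $1+z_-|c_l|f_0=0$, and
\[
f\one=(1-z/z_-(s))\,N/P .
\]
Twins which both start in phase $l$ therefore have the same distribution of $Z(t)$ for all $t$. Section~\ref{illus} shows that they may exist for an open set of generators.
\end{Rem}

\subsection{Erlang horizons}

As in~\cite{dl}, let $\cY_k$ be an Erlang variable with $k$ stages of rate $\nu$, independent of the model. The recursions in that paper treat the horizons $\cY_1,\dots,\cY_L$ in succession. We have
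\begin{equation}\label{jets}
\PP[Z(\cY_k)>x]=\frac{(-1)^{k-1}\nu^k}{(k-1)!}\,\partial_s^{k-1}R(x,\nu).
\end{equation}
By (\ref{modes}), these $L$ distributions depend generically on $2m_+L$ numbers only. With distinct rates they cannot determine the $m^2-1$ parameters of a generic pair $(\alpha,A)$ if $2m_+L<m^2-1$. On the other hand, a finite number of stages is enough for exact identification.

\begin{Thm}\label{erlang}
Fix rates of both signs and let $L=m^2+1$. For all $(\alpha,A,\nu)$ outside the zero set of a nonzero polynomial in their free entries, the following holds. If a model of order at most $m$ is such that $Z'(\cY_k)$ and $Z(\cY_k)$ have the same distribution for $k=1,\dots,L$, then it is similar to $(\alpha,A,C)$.
\end{Thm}

\begin{proof}
Let $\mathcal{W}$ be the set of complex points $(\alpha,A,s,z_1,\dots,z_m)$ such that $\alpha\one=1$, $A\one=0$, and the $z_i$ are the roots of $P(s,\cdot)$, all distinct, in any order. It is an unramified cover of a Zariski open set of an affine space. It is connected by Lemma~\ref{simple}, and hence irreducible. Fix $j\in\cS_+$. The construction of Lemma~\ref{coeff}(b) defines a nonzero rational function $\rho=\rho_j^{\cS_+}$ on $\mathcal{W}$.

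The function field of $\mathcal{W}$ has transcendence degree $m^2-1$ over $\CC(s)$. There is therefore a nontrivial polynomial relation
\begin{equation}\label{ode}
\Phi(s,\rho,\partial_s\rho,\dots,\partial_s^r\rho)=0,\qquad r\le m^2-1,
\end{equation}
whose coefficients do not depend on $(\alpha,A)$. We take $r$ minimal, and then $\Phi$ of minimal degree in its last variable. The derivative of $\Phi$ in that variable does not vanish identically on $\mathcal{W}$. For generic $(\alpha,A,\nu)$, the model is regular for $Z$, we have $\Delta(\nu)\ne0$, and both $\rho$ and this derivative are finite and nonzero at all points above $(\alpha,A,\nu)$. Near $s=\nu$, we number the roots so that those in the right half-plane are indexed by $\cS_+$.

By (\ref{jets}), $R-R'=O((s-\nu)^L)$. By the Cayley--Hamilton theorem, $P'(s,-\partial_x)R'=0$. We apply $P'(s,-\partial_x)$ to (\ref{modes}), and then the operators $\partial_x+z_i(s)$ for $i\in\cS_+\setminus\{j\}$. This gives
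\[
P'(s,z_j(s))=O((s-\nu)^L).
\]
The curves $P=0$ and $P'=0$ thus meet with multiplicity greater than $m^2$. By B\'ezout's theorem, $P'=P$, and we may assume that $C'=C$.

For $s$ near $\nu$, both models now define points of $\mathcal{W}$. The function $\rho$ is regular at these points, by the Wiener--Hopf factorization. The functions $\rho_j$ and $\rho'_j$ solve (\ref{ode}) and have the same derivatives at $\nu$ up to order $r$. Near these data, (\ref{ode}) may be solved for its last variable, so that $\rho'_j=\rho_j$ by uniqueness of solutions. The Galois group gives the same identity for the other coefficients, and $R'=R$. By (\ref{inv}), $Z'(t)$ and $Z(t)$ have the same distribution for all $t$, and Theorem~\ref{main} applies.
\end{proof}

\section{Numerical illustration}\label{illus}

Take $C=\diag(-3,-1,1)$, $\varphi(0)=1$ and
\[
A=\left[\begin{array}{rrr}-2&1&1\\1&-3&2\\3&1&-4\end{array}\right],\qquad
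A'=\left[\begin{array}{rrr}-2&1&1\\2&-3&1\\1&3&-4\end{array}\right].
\]
The second generator comes from (\ref{twin}) with $v=(0,1,-1)^\top$, $w=(1,-2,1)$, $(s_1,p)=(-5,0)$ and $(s_2,q)=(-11/2,3/2)$. For a direct check, put $y_i=s-A_{ii}-c_iz$. Then
\begin{align*}
P&=y_1y_2y_3-2y_1-3y_2-y_3-7, & N&=(y_2+1)(y_3+1),\\
P'&=y_1y_2y_3-3y_1-y_2-2y_3-7, & N'&=(y_2+1)(y_3+1),
\end{align*}
and $P-P'=y_1-2y_2+y_3=0$. The two random walks have the same distribution at every time.

The two queues differ. We have $P(0,z)=-z(3z-10)(z+3)$. The left null vectors of $K$ and $K'$ at $(0,10/3)$ are $(4/15,1/5,1)$ and $(1/6,1/2,1)$, and the stationary probabilities of phase $3$ are $1/4$ and $1/5$. Therefore,
\[
\lim_{t\to\infty}\PP[Z(t)>x]=\frac{11}{30}\,e^{-10x/3},\qquad
\lim_{t\to\infty}\PP[Z'(t)>x]=\frac13\,e^{-10x/3}.
\]
Thus no formula based on the distributions of $X(t)$ alone can give the overflow probability of every Markovian fluid queue.

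Now add $2$ to all the rates, so that $C=\diag(-1,1,3)$. The models are still twins, and they start in their only decreasing phase. By Remark~\ref{exception}, their queues have the same distribution at every time. For every generator close to $A$, Lemma~\ref{exchange} applies with $v=(0,A_{13},-A_{12})^\top$ and the same $w$, and gives a generator close to $A'$. The condition $\alpha_+\ne0$ in Proposition~\ref{generic}(b) therefore cannot be dropped.

\begin{Rem}
{\bf Computational issues}

For rational data, regularity may be verified in exact arithmetic. Simplicity and (R1) are conditions on determinants. Conditions (R2) and (R3) each say that the maximal minors of a polynomial Krylov matrix in $s$ have no common root. Our theorems concern exact distributions. We prove no stability estimate, and recovery from a short interval of levels should be expected to be ill-conditioned.
\end{Rem}

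\end{document}
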